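\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Hq}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fi}{\mathbf\Phi}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\rr}{\mathbf r}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

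\begin{center}
\Large\textbf{Optimal stability constants for real measurements\\ of quaternion signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the best constants, among those depending only on $\delta$, in the error estimate for $\ell_1$ minimization under the restricted isometry condition $\delta_{2s}\le\delta<1/\sqrt2$. The best constant $C_0$ of the approximation term and the best constant $C_1$ of the noise term are valid simultaneously. They are suprema of explicit functions of one and three variables. We have $C_0=2\sqrt{\delta(1+\delta)}/(1-\delta)$ for $\delta\le1/3$ and $C_1=2/\sqrt{1-\delta}$ for $\delta\le3/5$, and $C_0<2$ exactly when $\delta<1/3$. The estimate holds for real, complex and quaternion signals and matrices. Real examples approach each constant as the sparsity $s$ grows.
\end{abstract}

\section{Introduction}

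In compressed sensing a signal $\x$ is observed through $\y=\Fi\x+\e$, where $\norm{\e}_2\le\eta$, and is estimated by a solution $\x^\#$ of
\begin{equation}\label{P}
\min\norm{\z}_1\quad\text{subject to}\quad\norm{\Fi\z-\y}_2\le\eta.
\end{equation}
Suppose that $\Fi$ has the restricted isometry property \cite{ct} of order $2s$ with a small enough constant $\delta$. The basic guarantee of the theory is then
\begin{equation}\label{basic}
\norm{\x^\#-\x}_2\le\frac{C_0}{\sqrt s}\norm{\x-\x|_s}_1+C_1\eta,
\end{equation}
where $\x|_s$ keeps $s$ largest entries of $\x$, and $C_0,C_1$ depend on $\delta$ alone.

Cand\`es \cite{c} proved \eqref{basic} for $\delta<\sqrt2-1$. Davies and Gribonval \cite{dg} showed that the range cannot go beyond $1/\sqrt2$. Cai and Zhang \cite{cz} covered all $\delta<1/\sqrt2$, with
$$
C_0=2+2\,\frac{\sqrt2\,\delta+\sqrt{\delta(\sqrt2-2\delta)}}{\sqrt2-2\delta},
\qquad
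C_1=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}.
$$
Sharp thresholds have since been found for related programs, see e.g.\ \cite{z}. These results determine when the constants are finite. As far as we know, their best values have not been determined, even for real signals.

Our starting point is the article of Bade\'nska and B{\l}aszczyk \cite{bb1} on quaternion signals measured by a real matrix. For $\delta<1/3$ they prove \eqref{basic}, and its noiseless version with the error measured in $\ell_1$, with $C_0=2(1+\delta)/(1-3\delta)$. In \cite{bb2} they recover the constants of Cand\`es, also for quaternion matrices. All these values of $C_0$ exceed $2$, while the lower bounds computed numerically in \cite[Section 6]{bb1} stay below $2$. The authors therefore suspected that their estimate could be improved.

In this article we determine how far it can be improved. Theorem~\ref{main} gives constants $C_0^*$ and $C_1^*$ for every $\delta<1/\sqrt2$. Theorem~\ref{sharp} shows that neither can be lowered uniformly in $s$, however large the other is allowed to be. In the range $\delta\le1/3$ the optimal estimate reads
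$$
\norm{\x^\#-\x}_2\le\frac{2\sqrt{\delta(1+\delta)}}{1-\delta}\cdot\frac{\norm{\x-\x|_s}_1}{\sqrt s}+\frac{2}{\sqrt{1-\delta}}\,\eta.
$$
The hypothesis $\delta<1/3$ of \cite{bb1} turns out to be exactly the condition for $C_0^*<2$. For the $\ell_1$ error the best constant is always greater than $2$. The noise constant $2/\sqrt{1-\delta}$ is what one would get if $\x^\#-\x$ were known to be $2s$-sparse. It remains valid up to $\delta=3/5$ and fails at $\delta=2/3$.

The proofs build on several known ideas. Writing the tail of the error as an average of sparse vectors is the method of \cite{cz}. We produce the average by the pivotal sampling of Deville and Till\'e \cite{dt} and keep track of its variance. A similar use of the variance in Maurey's empirical method appears in \cite{o,lm}. Gram matrices of the form identity minus rank one come from \cite{dg}. What we add is a reduction to two dimensions that loses nothing in the constants and retains the optimality conditions of \eqref{P}. The proofs in \cite{bb1,bb2,cz,c} use only that $\x^\#$ is feasible and that $\norm{\x^\#}_1\le\norm{\x}_1$.

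Section~2 fixes the notation, and Section~3 contains the reduction. The error estimates for noisy and noiseless data are proved in Sections~4 and~5. Section~6 gives the matching examples and compares the constants numerically.

\section{Algebra of quaternions}

We identify the quaternion algebra $\Hq$ with the Euclidean space $\R^4$. The real inner product on $\Hq^n$ and the norms are
$$
\x\cdot\y=\operatorname{Re}\sum_{i=1}^n x_i\overline{y_i},\qquad
\norm{\x}_2=\sqrt{\x\cdot\x},\qquad
\norm{\x}_1=\sum_{i=1}^n|x_i|.
$$
Put $\sgn q=q/|q|$ for $q\ne0$ and $\sgn0=0$. A vector is $s$-sparse if at most $s$ of its entries are nonzero. The vector $\x_T$ agrees with $\x$ on the index set $T$ and vanishes on its complement $T^c$.

A vector $\g$ is a subgradient of the $\ell_1$ norm at $\z$ if and only if $|g_i|\le1$ and $g_i\cdot z_i=|z_i|$ for all $i$.

\begin{lemma}\label{subgr}
Let $\g$ be a subgradient of the $\ell_1$ norm at $\x+\h$. Suppose that $\f$ vanishes on $T$ and that $f_i=\theta_ih_i$ with $0\le\theta_i\le1$ for $i\notin T$. Then
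$$\g\cdot\f\ge\norm{\f}_1-2\norm{\x_{T^c}}_1.$$
\end{lemma}
\begin{proof}
We have $g_i\cdot h_i=|x_i+h_i|-g_i\cdot x_i\ge|h_i|-2|x_i|$. Multiply by $\theta_i$ and sum over $i\notin T$.
\end{proof}

The upper bounds below use only the Euclidean structure of $\Hq$ and the $\R$-linearity of $\Fi$. They therefore hold, with the same proofs, over $\R$ and $\mathbb C$.

\section{Restricted Isometry Property}

\begin{definition}
A matrix $\Fi\in\Hq^{m\times n}$ has the $2s$-restricted isometry property (RIP) with constant $\delta$ if every $2s$-sparse $\z\in\Hq^n$ satisfies
$$(1-\delta)\norm{\z}_2^2\le\norm{\Fi\z}_2^2\le(1+\delta)\norm{\z}_2^2.$$
The least such $\delta$ is denoted by $\delta_{2s}$.
\end{definition}

For a real matrix it suffices to check real vectors, as one sees by summing over the four components of $\z$ \cite[Lemma 3.2]{bb1}. Throughout this section $\Fi$ has the $2s$-RIP with constant $\delta\in(0,1/\sqrt2)$, where $1\le s\le n$.

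Put $\kappa=(1+\delta)/(1-\delta)$ and, for $0\le t\le1-1/\kappa$,
$$
\gamma(t)=\sqrt{\kappa t(1-t)},\qquad \rho(t)=\sqrt{\gamma(t)^2-t}.
$$
This interval contains $\delta$. The function $\rho$ increases up to $t=\delta/(1+\delta)$ and decreases afterwards, and
\begin{equation}\label{values}
\max\rho=\rho_*:=\frac{\delta}{\sqrt{1-\delta^2}}<1,\qquad
\rho(\delta)=\delta,\qquad
\gamma(\delta)=\sqrt{\delta(1+\delta)}.
\end{equation}

\begin{lemma}\label{round}
Let $p\in[0,1]^n$ have integer sum $k$. There is a random vector $\xi\in\{0,1\}^n$ with exactly $k$ ones and $\E\xi=p$ such that, for every $\z\in\Hq^n$, the vector $U=(\xi_iz_i)_i$ satisfies
\begin{equation}\label{var}
\E\norm{\Fi(U-\E U)}_2^2\le(1+\delta)\,\E\norm{U-\E U}_2^2.
\end{equation}
\end{lemma}
\begin{proof}
Start from $p$. If the current point has a fractional coordinate, then it has at least two. Vary two of them with their sum fixed. This traces a segment in $[0,1]^n$. Move to one of its endpoints, with probabilities chosen to preserve the mean. After at most $n$ steps we reach a point $\xi\in\{0,1\}^n$.

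Thus $U-\E U$ is a sum of martingale differences $\Delta_j$, each of them $2$-sparse. By orthogonality of martingale differences and the RIP,
$$
\E\norm{\Fi(U-\E U)}_2^2=\sum_j\E\norm{\Fi\Delta_j}_2^2
\le(1+\delta)\sum_j\E\norm{\Delta_j}_2^2,
$$
which is \eqref{var}.
\end{proof}

We now describe the decomposition used in the rest of the article. Let $\h\in\Hq^n$ have more than $2s$ nonzero entries and let $\#T=s$. Define $\tau>0$ and $p\in[0,1]^n$ by
\begin{equation}\label{tau}
p_i=0\ \ (i\in T),\qquad
p_i=\min\Big\{1,\frac{\sqrt s\,|h_i|}{\tau}\Big\}\ \ (i\notin T),\qquad
\sum_ip_i=s.
\end{equation}
More than $s$ entries of $\h_{T^c}$ are nonzero, so $\tau$ exists and is unique, and fewer than $s$ of the $p_i$ equal $1$. Let
$$f_i=\frac{\tau}{\sqrt s}\,p_i\sgn h_i,$$
so that $\f$ is $\h_{T^c}$ clipped at the level $\tau/\sqrt s$.

Put $\uu=(\h-\f)/\norm{\h-\f}_2$. If $\h=\f$, let $\uu$ be any unit vector supported on $T$. Outside $T$ the vector $\uu$ can be nonzero only where $p_i=1$, so
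$$c:=\norm{\uu_{T^c}}_1/\sqrt s<1.$$
Finally, put
$$
a_0=\norm{\h-\f}_2+c\tau,\qquad b_0=\tau\sqrt{1-c^2},\qquad \vv=\frac{\f-c\tau\uu}{b_0}.
$$
Then
\begin{equation}\label{dec}
\h=a_0\uu+b_0\vv,\quad \norm{\h_T}_2\le a_0,\quad 0<b_0\le\tau,\quad
\sqrt s\,\tau=\norm{\f}_1\le\norm{\h_{T^c}}_1.
\end{equation}
We also write $D=\norm{\Fi\h}_2/\sqrt{1-\delta}$.

\begin{lemma}\label{plane}
There are numbers $t\in[0,1-1/\kappa]$, $A\ge(1-\delta)/(1-t)$, $B\ge0$ and $\mu$, with $|\mu|\le\rho(t)$, such that
\begin{equation}\label{form}
\norm{\Fi(a\uu+b\vv)}_2^2\le A(a-\mu b)^2+Bb^2\qquad\text{for all }a,b\in\R.
\end{equation}
Moreover, $X=\sqrt A\,(a_0-\mu b_0)$ and $Y=\sqrt B\,b_0$ satisfy $X^2+Y^2=\norm{\Fi\h}_2^2$ and
\begin{equation}\label{fine}
\norm{\h}_2^2\le\Big(\frac{|X|}{\sqrt A}+\rho(t)\tau\Big)^2+t\tau^2+\frac{Y^2}{1+\delta}.
\end{equation}
In particular,
\begin{equation}\label{coarse}
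a_0\le D+\rho(t)\tau,\qquad \norm{\h}_2\le D+\gamma(t)\tau.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{round} to $p$ and put $W=(\xi_i\sgn h_i)_i/\sqrt s$. This is a unit vector with mean $\f/\tau$. Since $\xi_i=1$ whenever $p_i=1$, we always have $\uu\cdot W=c$, and the supports of $\uu$ and $W$ together contain at most $2s$ indices. Hence
$$V=\frac{W-c\uu}{\sqrt{1-c^2}}$$
is a unit vector orthogonal to $\uu$, its mean is $\vv$, and every $a\uu+bV$ is $2s$-sparse. By the RIP, the quadratic form
$$Z(a,b)=(1+\delta)(a^2+b^2)-\E\norm{\Fi(a\uu+bV)}_2^2$$
satisfies $0\le Z(a,b)\le2\delta(a^2+b^2)$.

Define $\theta$ by $\E\norm{\Fi(V-\vv)}_2^2=(1+\delta)(1-\theta)$. The vector $V-\vv$ is a fixed multiple of $W-\E W$, so \eqref{var} gives $\theta\ge\norm{\vv}_2^2$. Separating the mean from the variance, we get
$$\norm{\Fi(a\uu+b\vv)}_2^2=(1+\delta)(a^2+\theta b^2)-Z(a,b).$$
By the Cauchy--Schwarz inequality for $Z$, there are real numbers $w_1,w_2$ such that $(w_1a+w_2b)^2\le Z(a,b)$ everywhere, with equality at $(a_0,b_0)$. Necessarily $w_1^2+w_2^2\le2\delta$. Set
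$$A=1+\delta-w_1^2,\qquad t=\frac{w_2^2}{A},\qquad \mu=\frac{w_1w_2}{A},\qquad B=(1+\delta)(\theta-t).$$
Completing the square gives
\begin{equation}\label{square}
(1+\delta)(a^2+\theta b^2)-(w_1a+w_2b)^2=A(a-\mu b)^2+Bb^2.
\end{equation}
This proves \eqref{form}, with equality at $(a_0,b_0)$, and \eqref{form} forces $B\ge0$. Next,
$$A(1-t)=1+\delta-w_1^2-w_2^2\ge1-\delta.$$
Since $0<A\le1+\delta$, it follows that $t\le1-1/\kappa$. It also follows that
$$\mu^2+t=\frac{(1+\delta)t}{A}\le\gamma(t)^2,$$
that is, $|\mu|\le\rho(t)$.

Finally, $a_0\le|X|/\sqrt A+\rho(t)\tau$, and the orthogonality of $\uu$ and $\vv$ gives
$$\norm{\h}_2^2\le a_0^2+\theta b_0^2=a_0^2+tb_0^2+\frac{Y^2}{1+\delta}.$$
This yields \eqref{fine}. For \eqref{coarse}, use $A\ge1-\delta$ and the triangle inequality in $\R^3$.
\end{proof}

Values $t>\delta$ do not correspond to extremal matrices. For small $\delta$ we need a second sampling to deal with them.

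\begin{lemma}\label{flat}
If $\delta\le1/2$, then $\norm{\h}_2\le D+\gamma(\delta)\tau$.
\end{lemma}
\begin{proof}
By \eqref{tau}, the number $\tau$ is smallest when $T$ indexes $s$ largest entries of $\h$, so we may assume that it does. Apply Lemma~\ref{plane}. If $t\le\delta$, then $\gamma(t)\le\gamma(\delta)$ and \eqref{coarse} gives the claim.

Let $t>\delta$. Then $\rho(t)\le\delta$, so $a_0\le D+\delta\tau$. We will find a $2s$-sparse random vector $U$ with mean $\h$ which satisfies \eqref{var} and
\begin{equation}\label{M}
M:=\big(\E\norm{U}_2^2\big)^{1/2}\le D+\frac{1+\delta}{\sqrt2}\,\tau.
\end{equation}

If $a_0\ge\tau$, take $U=a_0\uu+b_0V$, with $V$ from the previous proof. Then
$$M\le\sqrt{a_0^2+\tau^2}\le a_0+(\sqrt2-1)\tau,$$
and \eqref{M} follows from $\delta+\sqrt2-1\le(1+\delta)/\sqrt2$.

If $a_0<\tau$, then $\sqrt s\,|h_i|\le\norm{\h_T}_2<\tau$ for $i\notin T$. No entry is clipped, so $a_0=\norm{\h_T}_2$ and $\sqrt s\,\tau=\norm{\h_{T^c}}_1$. The numbers
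$$
p_i'=\frac{2a_0}{a_0+\tau}\ \ (i\in T),\qquad
p_i'=\frac{2\sqrt s\,|h_i|}{a_0+\tau}\ \ (i\notin T)
$$
lie in $[0,1]$ and have sum $2s$. Apply Lemma~\ref{round} to $p'$ and take $U_i=\xi_ih_i/p_i'$, with $U_i=0$ when $p_i'=0$. Then $M^2=(a_0+\tau)^2/2$, and \eqref{M} holds again.

In both cases the RIP and \eqref{var} give
$$(1-\delta)M^2\le\E\norm{\Fi U}_2^2\le\norm{\Fi\h}_2^2+(1+\delta)\big(M^2-\norm{\h}_2^2\big).$$
Using \eqref{M} and the triangle inequality in $\R^2$, we obtain
$$
\sqrt{1+\delta}\,\norm{\h}_2\le\sqrt{(1-\delta)D^2+2\delta M^2}
\le\sqrt{1+\delta}\,D+\sqrt\delta\,(1+\delta)\tau.
$$
By \eqref{values}, this is the claim.
\end{proof}

\section{Stable reconstruction from noisy data}

For $0\le t\le\delta$ and angles $\varphi,\psi\ge0$ with $\varphi+\psi<\pi/2$, put
$$\beta=\frac{\sin\varphi\tan\psi}{1-\rho(t)}$$
and
$$
F(t,\varphi,\psi)=2\cos(\varphi+\psi)
\left(\frac{1-t}{1-\delta}\Big[\big(\cos\varphi+\rho(t)\beta\big)^2+t\beta^2\Big]+\frac{\sin^2\varphi}{1+\delta}\right)^{1/2}.
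$$
We define
\begin{equation}\label{const}
C_0^*=\max_{0\le t\le\delta}\frac{2\gamma(t)}{1-\rho(t)},\qquad C_1^*=\sup F.
\end{equation}
Note that $C_1^*\ge F(0,0,0)=2/\sqrt{1-\delta}$.

\begin{theorem}\label{main}
Let $\Fi$ be a real or quaternion matrix with $\delta_{2s}\le\delta$, where $0<\delta<1/\sqrt2$. Let $\x\in\Hq^n$ and $\y=\Fi\x+\e$ with $\norm{\e}_2\le\eta$. Then every solution $\x^\#\in\Hq^n$ of \eqref{P} satisfies
\begin{equation}\label{mainineq}
\norm{\x^\#-\x}_2\le\frac{C_0^*}{\sqrt s}\norm{\x-\x|_s}_1+C_1^*\eta.
\end{equation}
Both constants are finite, and
$$
C_0^*=\frac{2\sqrt{\delta(1+\delta)}}{1-\delta}\quad\text{if }\delta\le\frac13,
\qquad
C_1^*=\frac{2}{\sqrt{1-\delta}}\quad\text{if }\delta\le\frac35.
$$
\end{theorem}

\begin{proof}
Let $T$ index $s$ largest entries of $\x$. Put $\h=\x^\#-\x$ and $\epsilon=\norm{\x_{T^c}}_1/\sqrt s$. Both $\x$ and $\x^\#$ are feasible, so $\norm{\Fi\h}_2\le2\eta$ and $D\le C_1^*\eta$. From $\norm{\x+\h}_1\le\norm{\x}_1$ and the triangle inequality we get
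\begin{equation}\label{cone}
\norm{\h_{T^c}}_1\le\norm{\h_T}_1+2\sqrt s\,\epsilon.
\end{equation}
If $\h$ is $2s$-sparse, then $\norm{\h}_2\le D$ and \eqref{mainineq} holds. Otherwise we apply Lemma~\ref{plane} to $\h$ and $T$.

If the lemma gives $t>\delta$, we replace $t$ by $\delta$ and keep $A$, $B$ and $\mu$. The bounds $|\mu|\le\rho(t)$ and $A\ge(1-\delta)/(1-t)$ remain true. If $\delta\ge1/2$, the replacement increases both $\rho(t)$ and $\gamma(t)$. Then \eqref{coarse} remains true, and so does \eqref{fine}, whose right side equals
$$\frac{X^2}{A}+2\rho(t)\tau\frac{|X|}{\sqrt A}+\gamma(t)^2\tau^2+\frac{Y^2}{1+\delta}.$$
If $\delta<1/2$, then \eqref{coarse} remains true by Lemma~\ref{flat}. Thus from now on $t\le\delta$ and \eqref{coarse} holds. Inequality \eqref{fine} holds too, except possibly when $t=\delta<1/2$. We write $\rho=\rho(t)$ and $\gamma=\gamma(t)$.

If $(1-\rho)\tau\le2\epsilon$, then \eqref{coarse} gives \eqref{mainineq} at once. We therefore assume that
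\begin{equation}\label{large}
(1-\rho)\tau>2\epsilon.
\end{equation}

\medskip
We first derive the optimality conditions. We have $\x^\#\ne0$, because otherwise \eqref{dec} would give $\tau\le\epsilon$. We also have $\Fi\h\ne0$, because otherwise \eqref{dec}, \eqref{cone} and \eqref{coarse} would give $\tau\le a_0+2\epsilon\le\rho\tau+2\epsilon$. Hence $\eta>0$, and the midpoint of $\x$ and $\x^\#$ is strictly feasible. The Karush--Kuhn--Tucker conditions therefore hold at $\x^\#$. The multiplier is positive, since $0$ is not a subgradient of the norm at a nonzero point.

Consequently $\rr=(\y-\Fi\x^\#)/\eta$ is a unit vector, and there are $\lambda>0$ and a subgradient $\g$ at $\x^\#$ such that
$$L(\z):=\rr\cdot\Fi\z=\lambda\,\g\cdot\z\qquad\text{for all }\z\in\Hq^n.$$
Since $\e=\eta\rr+\Fi\h$ has norm at most $\eta$,
\begin{equation}\label{disc}
0<\norm{\Fi\h}_2^2\le-2\eta L(\h).
\end{equation}

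\medskip
Next we bound $\tau$. By Lemma~\ref{subgr} and \eqref{large},
$$\g\cdot\f\ge\sqrt s\,(\tau-2\epsilon)>0.$$
As $\g\cdot\h<0$, it follows that $\h\ne\f$ and that $\nu=-\g\cdot\uu/\sqrt s$ is positive. Also $\nu\le\norm{\uu}_1/\sqrt s\le1+c$. Hence
$$
\frac{\g\cdot(b_0\vv)}{\sqrt s}\ge\tau-2\epsilon+c\nu\tau\ge\nu(\tau-2\epsilon).
$$
The last step is clear for $\nu\le1$, and for $\nu>1$ it follows from $\nu-1\le c\le c\nu$. Since $\mu b_0\le\rho\tau$, we conclude that
\begin{equation}\label{Lineq}
L(\uu)<0,\qquad
L\big(b_0(\mu\uu+\vv)\big)\ge-L(\uu)\big((1-\rho)\tau-2\epsilon\big)>0.
\end{equation}

Now $|L(\z)|\le\norm{\Fi\z}_2$. Together with \eqref{form} and \eqref{Lineq}, this shows that $B>0$ and that
$$
L(a\uu+b\vv)=R\big(-\sqrt A\,(a-\mu b)\cos\psi+\sqrt B\,b\sin\psi\big)
$$
for some $0<R\le1$ and $0<\psi<\pi/2$. Then $Y>0$, and \eqref{disc} forces $X>0$. Write
$$(X,Y)=\norm{\Fi\h}_2\,(\cos\varphi,\sin\varphi),\qquad0<\varphi<\pi/2.$$
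Inequalities \eqref{disc} and \eqref{Lineq} now give $\varphi+\psi<\pi/2$ and
\begin{equation}\label{two}
\norm{\Fi\h}_2\le2\eta\cos(\varphi+\psi),\qquad
\tau\le\frac{2\epsilon}{1-\rho}+\frac{\beta}{\sqrt A}\norm{\Fi\h}_2.
\end{equation}

\medskip
If \eqref{fine} holds, we insert the bound on $\tau$ into it and use the triangle inequality in $\R^3$:
$$
\norm{\h}_2\le\frac{2\gamma\epsilon}{1-\rho}
+\norm{\Fi\h}_2\left(\frac{(\cos\varphi+\rho\beta)^2+t\beta^2}{A}+\frac{\sin^2\varphi}{1+\delta}\right)^{1/2}
\le C_0^*\epsilon+F(t,\varphi,\psi)\,\eta.
$$
In the remaining case $t=\delta<1/2$, and $\gamma/(1-\rho)<2$ by \eqref{values}. Then \eqref{coarse} and \eqref{two} give
$$
\norm{\h}_2\le C_0^*\epsilon+\frac{2\eta}{\sqrt{1-\delta}}\cos(\varphi+\psi)\,(1+2\sin\varphi\tan\psi).
$$
Since $\cos(\varphi+\psi)\le\cos\psi$, the product of the last two factors is at most
$$\cos(\varphi+\psi)+2\sin\varphi\sin\psi=\cos(\varphi-\psi)\le1.$$
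This proves \eqref{mainineq}.

\medskip
It remains to evaluate the constants. Let $0<t\le\delta\le1/3$. We have
$$
2\,\frac{d}{dt}\log\frac{\gamma}{1-\rho}=\frac{1-2t}{t(1-t)}-\frac{1-\kappa(1-2t)}{\rho(1-\rho)}.
$$
The inequality $t\le\delta$ implies $t\le\rho$, and $\rho\le\rho_*<1/2$. So the second denominator is at least the first. The first numerator is positive, and it is at least the second because
$$(1+\kappa)(1-2t)\ge\frac{2(1-2\delta)}{1-\delta}\ge1.$$
The derivative is therefore nonnegative, and the maximum in \eqref{const} is attained at $t=\delta$.

For any $t\le\delta$ we have $1/(1+\delta)\le(1-t)/(1-\delta)$. Put $P=\tan\varphi\tan\psi\in[0,1)$. Then
$$
\sin\varphi\tan\psi\le P,\qquad
\cos(\varphi+\psi)\le\frac{\cos(\varphi+\psi)}{\cos(\varphi-\psi)}=\frac{1-P}{1+P},
$$
and the triangle inequality yields
\begin{equation}\label{Fbound}
F(t,\varphi,\psi)\le\frac{2}{\sqrt{1-\delta}}\cdot\frac{1-P}{1+P}
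\left(\sqrt{1-t}+\frac{\gamma\sqrt{1-t}}{1-\rho}\,P\right).
\end{equation}
In particular $C_1^*\le(2+C_0^*)/\sqrt{1-\delta}<\infty$.

Suppose now that $\delta\le3/5$, so that $\kappa\le4$ and $\rho\le3/4$. With $r=\sqrt t$ we have
$$
\sqrt{1-t}\le1-\frac{r^2}{2},\qquad
\frac{\gamma\sqrt{1-t}}{1-\rho}\le8r(1-r^2)=2+2r-2(2r-1)^2(r+1)\le2+2r.
$$
Moreover,
$$
1+P-(1-P)\Big(1-\frac{r^2}2+(2+2r)P\Big)=(2+2r)P^2-\Big(2r+\frac{r^2}2\Big)P+\frac{r^2}2.
$$
This quadratic in $P$ is nonnegative, since its discriminant is $r^4/4-2r^3\le0$. By \eqref{Fbound}, $F\le2/\sqrt{1-\delta}=F(0,0,0)$.
\end{proof}

The formula $2/\sqrt{1-\delta}$ does not extend to the whole range. For $\delta=2/3$, direct evaluation gives $F(2/5,\pi/6,\pi/6)>2.8/\sqrt{1-\delta}$. The same angles show that $C_1^*\ge C_0^*/(4\sqrt3)$ for every $\delta$. In view of \eqref{values} and \eqref{Fbound}, both constants have order $(1-\sqrt2\,\delta)^{-1}$ as $\delta\to1/\sqrt2$.

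\section{Stable reconstruction from noiseless data}

For exact data, \cite[Corollary 5.1]{bb1} bounds the $\ell_1$ and $\ell_2$ errors with a single constant. The optimal constants are different. The $\ell_1$ estimate below needs only the averaging technique of \cite{cz}, and we include it for comparison. Put
$$K^*=2\,\frac{1+\rho_*}{1-\rho_*}=2\,\frac{\sqrt{1-\delta^2}+\delta}{\sqrt{1-\delta^2}-\delta}.$$

\begin{corollary}\label{cor}
Let $\Fi$ and $\delta$ be as in Theorem~\ref{main}, let $\x\in\Hq^n$, and let $\x^\#$ minimize $\norm{\z}_1$ subject to $\Fi\z=\Fi\x$. Then
$$
\norm{\x^\#-\x}_2\le\frac{C_0^*}{\sqrt s}\norm{\x-\x|_s}_1,\qquad
\norm{\x^\#-\x}_1\le K^*\norm{\x-\x|_s}_1.
$$
We always have $K^*>2$, whereas $C_0^*<2$ if and only if $\delta<1/3$.
\end{corollary}
\begin{proof}
The first estimate is Theorem~\ref{main} with $\eta=0$. For the second, keep the notation of its proof and assume that $\h\ne0$. Since $\Fi\h=0$, the vector $\h$ is not $2s$-sparse. By \eqref{dec} and \eqref{coarse},
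$$\norm{\h_T}_1\le\sqrt s\,a_0\le\rho_*\norm{\h_{T^c}}_1.$$
Now \eqref{cone} gives $(1-\rho_*)\norm{\h_{T^c}}_1\le2\norm{\x_{T^c}}_1$, and $\norm{\h}_1\le(1+\rho_*)\norm{\h_{T^c}}_1$ completes the estimate.

Finally, $C_0^*\ge2\sqrt{\delta(1+\delta)}/(1-\delta)$, with equality for $\delta\le1/3$. The right side is less than $2$ exactly when $\delta<1/3$.
\end{proof}

\section{Extremal examples and numerical comparison}

In each example below one of the two terms in \eqref{basic} vanishes. Hence an increase of one constant cannot compensate for a decrease of the other.

\begin{theorem}\label{sharp}
Let $0<\delta<1/\sqrt2$. In each of the following cases, for all sufficiently large $s$, there are a real matrix with $\delta_{2s}\le\delta$, a real signal $\x$ and real noise with $\norm{\e}_2\le\eta$ such that \eqref{P} has a unique solution $\x^\#$ in $\Hq^n$ and the stated conclusion holds.
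\begin{enumerate}
\item[(i)] If $C<C_0^*$, one can have $\eta=0$ and $\norm{\x^\#-\x}_2>C\norm{\x-\x|_s}_1/\sqrt s$.
\item[(ii)] If $C<K^*$, one can have $\eta=0$ and $\norm{\x^\#-\x}_1>C\norm{\x-\x|_s}_1$.
\item[(iii)] If $C<C_1^*$, one can have $\x$ $s$-sparse, $\eta=1$ and $\norm{\x^\#-\x}_2>C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0\le t\le\delta$, and let $N$ be a positive integer with $\theta:=s/N\ge t$. Put $n=s+N$, $T=\{1,\ldots,s\}$, $\rho=\rho(t)$ and
$$
A=\frac{1-\delta}{1-t},\qquad w_1=\sqrt{1+\delta-A},\qquad w_2=\sqrt{At},\qquad B=(1+\delta)(\theta-t).
$$
Then $w_1^2+w_2^2=2\delta$ and $w_1w_2/A=\rho$. The condition $t\le\delta$ gives $w_2\le w_1$.

Let $\w\in\R^n$ have entries $w_1/\sqrt s$ on $T$ and $w_2/\sqrt s$ on $T^c$. Since
$$\norm{\w}_2^2=1+\delta-A(1-t/\theta)\le1+\delta,$$
we may define
$$\Fi=\big((1+\delta)I-\w\w^\top\big)^{1/2}.$$
The squares of any $2s$ entries of $\w$ sum to at most $2\delta$, so $\delta_{2s}\le\delta$. The matrix is invertible if $\theta>t$ and has rank $n-1$ if $\theta=t$.

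Let $\uu=\mathbf1_T/\sqrt s$ and $\vv=(\sqrt s/N)\mathbf1_{T^c}$. By \eqref{square},
\begin{equation}\label{exact}
\norm{a\uu+b\vv}_2^2=a^2+\theta b^2,\qquad
\norm{\Fi(a\uu+b\vv)}_2^2=A(a-\rho b)^2+Bb^2.
\end{equation}

\medskip
For (i) and (ii), fix $t_0\in(0,\delta]$ and take $N=\lceil s/t_0\rceil$ and $t=\theta=s/N$. The kernel of $\Fi$ in $\Hq^n$ consists of the vectors $\h q$, $q\in\Hq$, where $\h=\rho\uu+\vv$. We have
$$\norm{\h}_2=\gamma(t),\qquad\norm{\h}_1=(1+\rho)\sqrt s.$$
Choose $J\subset T^c$ of the largest cardinality strictly below $(1+\rho)N/2$. Then $\norm{\h_J}_1<\norm{\h_{J^c}}_1$. Take $\x=-\h_{J^c}$. The feasible vectors are $\h_J+\h q$, and for $q\ne0$
$$\norm{\h_J+\h q}_1=|1+q|\norm{\h_J}_1+|q|\norm{\h_{J^c}}_1>\norm{\h_J}_1.$$
Thus $\x^\#=\h_J$ is the unique solution, and $\x^\#-\x=\h$. On the other hand,
$$\norm{\x-\x|_s}_1\le\norm{\x_{T^c}}_1\le\sqrt s\,\Big(\frac{1-\rho}{2}+\frac1N\Big).$$
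As $s\to\infty$ we have $t\to t_0$ and $N\to\infty$. Taking for $t_0$ a maximizer in \eqref{const} proves (i). Taking $t_0=\delta/(1+\delta)$ proves (ii).

\medskip
For (iii), choose $t$ and positive angles $\varphi,\psi$ with $F(t,\varphi,\psi)>C$. For large $s$ we can change $\psi$ slightly, keeping this inequality, so that
$$t+\frac{A(1-\rho)^2\cot^2\psi}{1+\delta}=\frac sN$$
for an integer $N$. Then $\Fi$ is invertible and $\sqrt B=\sqrt A\,(1-\rho)\cot\psi$.

Let $\g=\mathbf1_{T^c}-\mathbf1_T$ and $\rr=\sqrt{A/s}\,\cos\psi\;\Fi^{-1}\g$. Since $\Fi$ is symmetric,
\begin{equation}\label{r}
\rr\cdot\Fi(a\uu+b\vv)=\sqrt A\,(b-a)\cos\psi=-\sqrt A\,(a-\rho b)\cos\psi+\sqrt B\,b\sin\psi.
\end{equation}
The real plane spanned by $\uu$ and $\vv$ is invariant under $\Fi$ and contains $\g$, so it contains $\rr$. Comparing \eqref{r} with \eqref{exact}, we get $\norm{\rr}_2=1$.

Put $d=2\cos(\varphi+\psi)$ and
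$$
b_0=\frac{d\sin\varphi}{\sqrt B}=\frac{d\beta}{\sqrt A},\qquad
a_0=\rho b_0+\frac{d\cos\varphi}{\sqrt A},\qquad
\h=a_0\uu+b_0\vv.
$$
By \eqref{exact} and \eqref{r},
$$\norm{\h}_2=F(t,\varphi,\psi),\qquad\norm{\Fi\h}_2=d,\qquad\rr\cdot\Fi\h=-d^2/2.$$
Take the $s$-sparse signal $\x=-(a_0+1)\uu$ and the noise $\e=\rr+\Fi\h$, which has norm $1$.

The vector $\x^\#=\x+\h=-\uu+b_0\vv$ has sign vector $\g$ and residual $\y-\Fi\x^\#=\rr$, so it is feasible. Any other feasible $\z\in\Hq^n$ satisfies $\norm{\rr-\Fi(\z-\x^\#)}_2\le1$, and therefore
$$2\,\rr\cdot\Fi(\z-\x^\#)\ge\norm{\Fi(\z-\x^\#)}_2^2>0.$$
This means that $\g\cdot\z>\g\cdot\x^\#$. Hence $\norm{\z}_1\ge\g\cdot\z>\norm{\x^\#}_1$, and $\x^\#$ is the unique solution.
\end{proof}

These matrices are square, but the examples carry over to strong undersampling. For $n'\ge2s$ there are real matrices with $n'$ columns, $O(\delta^{-2}s\log(en'/s))$ rows and $\delta_{2s}\le\delta$ \cite[Chapter 9]{fr}. Take the direct sum of $\Fi$ with such a matrix, and pad the signal and the noise with zeros. The RIP is preserved, and the unique solution is the padded $\x^\#$. For fixed $\delta$ and $C$, the first block has $O(s)$ rows.

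The table lists the pairs $(C_0,C_1)$ in \eqref{basic}, rounded to two decimal places.

\begin{center}
\begin{tabular}{l|ccc}
 & $\delta=0.1$ & $\delta=0.2$ & $\delta=0.3$\\ \hline
\cite{bb1} & $(3.14,\ 5.99)$ & $(6.00,\ 10.95)$ & $(26.00,\ 45.61)$\\
\cite{c,bb2} & $(2.75,\ 5.53)$ & $(4.19,\ 8.47)$ & $(8.15,\ 16.54)$\\
\cite{cz} & $(2.81,\ 3.46)$ & $(3.45,\ 4.32)$ & $(4.26,\ 5.60)$\\
$(C_0^*,C_1^*)$ & $(0.74,\ 2.11)$ & $(1.22,\ 2.24)$ & $(1.78,\ 2.39)$
\end{tabular}
\end{center}

Theorem~\ref{main} holds for every $s$, while Theorem~\ref{sharp} needs $s$ to be large. We have not determined the best constants for each fixed $s$, nor the exact range of $\delta$ in which $C_1^*=2/\sqrt{1-\delta}$.

\end{document}
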